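\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{cor}[theorem]{{\sc Corollary}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\J}{\mathbb J}
\newcommand{\M}{\mathbb M}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Wigner theorems with few independent classes]
{Wigner theorems with few independent classes of entries:
Random partitions and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Schenker and Schulz-Baldes, and Hofmann-Credner and Stolz, gave conditions on a partition of the entries of an $n\times n$ random matrix under which the semicircle law, or its chiral analog, holds whenever the classes are independent. The entries are centered, with variance one and bounded moments, and the dependence within a class is arbitrary. Their conditions force the number of classes to grow faster than $n$. We show that, in each of the ten symmetry classes, partitions with this property and with at most $m_n$ classes exist if and only if $m_n\to\infty$, however slowly. For $N\times N$ matrices and $m\le N/\log N$, a typical random partition into $m$ classes guarantees an error $O(\beta/\sqrt m)$ for the mean Stieltjes transform at a fixed nonreal point. Here $\beta$ bounds the third absolute moments, and the law of the matrix may be chosen after the partition. For $2\le\beta\le\sqrt m$, no partition into $m$ classes guarantees an error of smaller order at the point $i$ (for a fixed aspect ratio in the chiral classes).
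\end{abstract}

\maketitle

\section{Introduction}

The matrices in Wigner's theorem (\cite{Wi}) are built from about $n^2/2$ independent random variables. Motivated by effective Hamiltonians for the Anderson model, Schenker and Schulz-Baldes (\cite{SSB}) asked how much of this independence is needed. Their set-up is as follows. Let $\I_n=\{1,\dots,n\}$, and let $\sim_n$ be an equivalence relation on $\I_n^2$ with $(p,q)\sim_n(q,p)$. The hermitian matrix $X_n=(a_n(p,q)/\sqrt n)$ has centered entries with $\E|a_n(p,q)|^2=1$ and
\begin{equation}\label{mom}
\sup_n\max_{p,q}\E|a_n(p,q)|^k<\infty\quad\text{for all }k.
\end{equation}
The equivalence classes are independent, and nothing is assumed about the dependence within a class. As in the proofs of \cite{SSB,HS} and in the formulation of \cite{Po}, independence means that the random vectors formed by the entries in the various classes are independent.

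Call the sequence $(\sim_n)$ \emph{universal} if the mean empirical eigenvalue distribution $\E L(X_n)$ converges weakly to the semicircle law for every such sequence $(X_n)$. The main theorem of \cite{SSB} says that the following conditions imply universality:
\begin{itemize}
\item[(W1)] $\max_p\#\{(q,p',q'):(p,q)\sim_n(p',q')\}=o(n^2)$,
\item[(W2)] $\max_{p,q,p'}\#\{q':(p,q)\sim_n(p',q')\}=O(1)$,
\item[(W3)] $\#\{(p,q,p'):(p,q)\sim_n(q,p'),\ p\ne p'\}=o(n^2)$.
\end{itemize}
Hofmann-Credner and Stolz (\cite{HS}) extended this to sample covariance matrices and to the ten symmetry classes associated to the classical symmetric spaces. In the three chiral classes the limit is a relative of the Mar\v{c}enko-Pastur law, and we use the word universal with this limit in mind.

If $\sim_n$ has $m$ classes, then by convexity the left-hand sides of (W1), (W2), (W3) are at least $n^3/m$, $n/m$ and $n^3/m-n^2$. So (W1) forces $m/n\to\infty$, as does its analog in \cite{HS}, and all three conditions fail once $m=o(n)$. We determine how far the number of classes can really be lowered.

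\begin{theorem}\label{main}
Fix one of the ten symmetry classes. In the chiral cases assume that the relative block size converges to a number in $(0,1)$. Let $m_n$ be positive integers. A universal sequence $(\sim_n)$ in which $\sim_n$ has at most $m_n$ classes exists if and only if $m_n\to\infty$.

If $m_n\to\infty$, the sequence can be chosen so that \eqref{mom} is needed only for $k=3$, and so that \eqref{mom} for $k=4$ implies weak convergence of $L(X_n)$ in probability.
\end{theorem}

Thus the entries can be divided into, say, $\log\log n$ classes in such a way that no dependence inside the classes destroys the semicircle law. The order of the quantifiers matters: the law of the matrix is chosen with full knowledge of the partition. The choice of the partition matters too, since a matrix which is constant on a few large square blocks has small rank. Our partitions are obtained by colouring the entries at random.

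Theorem \ref{main} follows from an estimate of Berry-Esseen type, Theorem \ref{upper}, and a matching lower bound, Theorem \ref{lower}. Write $g_X$ for the Stieltjes transform of $L(X)$ and $g_\mu$ for that of the limit law. For $N\times N$ matrices, $m\le N/\log N$ and $\beta\ge2$, these theorems give
\[
\min_{\sim}\ \sup_{\E|a(p,q)|^3\le\beta}|\E g_X(i)-g_\mu(i)|
\ \asymp\ \min\Big(1,\frac{\beta}{\sqrt m}\Big),
\]
\[
\min_{\sim}\ \sup_{\E|a(p,q)|^4\le\beta^2}\E|g_X(i)-g_\mu(i)|
\ \asymp\ \min\Big(1,\frac{\beta}{\sqrt m}\Big).
\]
The minimum is over relations with at most $m$ classes, and the supremum is over matrices with independent classes and normalized entries as above. The implied constants are absolute, except that in the chiral cases the lower one depends on the relative block size.

As far as we know, earlier limit theorems which allow arbitrary dependence within classes all need more than order $n$ classes. Catalano, Fleermann and Kirsch (\cite{CFK}) allow weak correlations between classes and treat band and block matrices, under counting conditions like those above. Bryson, Vershynin and Zhao (\cite{BVZ}) prove the Mar\v{c}enko-Pastur law for blocks of size $o(n)$ inside independent columns. The theory of intrinsic freeness (\cite{BBH,BrH}) applies when the covariance matrix of the entries of $X_n$ has small norm. For arbitrary dependence this again means classes of size $o(n)$, whereas in our setting that norm can be of order $n/m$. Two further results are close in spirit. Polaczyk (\cite{Po}) shows that $L(X_n)$ concentrates around its mean when the classes have size $o(n^2)$, which leaves the mean undetermined. Banerjee and Talukdar (\cite{BaT}) obtain the semicircle law for a particular model, in which $n$ independent variables are distributed over the matrix by random permutations.

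Unlike \cite{SSB,HS}, we cannot rely on the moments of $\E L(X_n)$, since they may diverge (see the end of Section \ref{seclower}). We proceed as follows. Section \ref{notation} fixes notation. Section \ref{colour} contains the main step: two estimates for a random colouring which hold simultaneously for all values of the entries. There the supremum over the entries is removed by the symmetrization and contraction argument of Gin\'e and Zinn (\cite{GZ}); compare the treatment of random submatrices in \cite{RV}. In Section \ref{compare} we use these estimates in Lindeberg's replacement method, which was applied to resolvents in \cite{Ch}. Section \ref{ten} deals with the ten symmetry classes and with sample covariance matrices, and Section \ref{seclower} with the lower bounds.

\section{Background and notation}\label{notation}

Matrices are of size $N\times N$ with $N\ge2$, and $C$ denotes absolute constants which may change from line to line. We write $\tau=N^{-1}\Tr$ and $\|B\|_r=\tau(|B|^r)^{1/r}$, and $\|B\|$ for the operator norm. For hermitian $B$ and $\im z>0$ put
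\[
G_B=(B-z)^{-1},\qquad g_B=g_B(z)=\tau(G_B),\qquad \eta=\min(1,\im z),
\]
so that $\|G_B\|\le\eta^{-1}$. Similarly, $g_\mu(z)=\int(x-z)^{-1}\mu(dx)$. For a set of positions $D\subset\I_N^2$, let $B[D]$ be the matrix obtained from $B$ by setting the entries outside $D$ to zero.

We recall the ten matrix spaces $\M$ of \cite{HS}, and attach to each an involution $\iota$ of $\I_N$.
\begin{description}
\item[Classes A, AI, B/D] The hermitian, the real symmetric, and the purely imaginary skew symmetric matrices. Here $N=n$ and $\iota$ is the identity.
\item[Classes AII, C] The matrices
\[
\begin{pmatrix}U&V\\-\overline V&\overline U\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}U&V\\ \overline V&-\overline U\end{pmatrix},
\]
with $U$ hermitian, and $V$ skew symmetric for AII and symmetric for C. Here $N=2n$ and $\iota$ exchanges $p$ and $p+n$.
\item[Classes CI, DIII] The matrices $\left(\begin{smallmatrix}U&V\\V&-U\end{smallmatrix}\right)$, with $U,V$ real symmetric for CI and purely imaginary skew symmetric for DIII. Here $N$ and $\iota$ are as for AII.
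\item[Chiral classes AIII, BDI, CII] The matrices $\left(\begin{smallmatrix}0&W\\W^*&0\end{smallmatrix}\right)$, with a parameter $1\le s<n$. For AIII and BDI, $W$ is a complex, respectively purely imaginary, $s\times(n-s)$ matrix, $N=n$, and $\iota$ is the identity. For CII, $W=\left(\begin{smallmatrix}U&V\\-\overline V&\overline U\end{smallmatrix}\right)$ with complex $s\times(n-s)$ matrices $U,V$, and $N=2n$. In this case $\iota$ exchanges the two halves of the first $2s$ indices, and the two halves of the remaining ones.
\end{description}
In the seven nonchiral classes, $\mu$ denotes the semicircle law of variance one. In the chiral classes the relative block size is $\kappa=s/n$, and
\[
\mu=|1-2\kappa|\,\delta_0+\frac{1}{\pi|x|}\sqrt{\big(4\kappa(1-\kappa)-(x^2-1)^2\big)_+}\ dx .
\]
This is the symmetric law whose image under $x\mapsto x^2$ is the measure $\mu_{\mathrm{ch},2}$ of \cite[Section 5]{HS}.

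A \emph{cell} is a set of the form $\{(p,q),(q,p),(\iota p,\iota q),(\iota q,\iota p)\}$. The cells partition $\I_N^2$. Let $\J$ be the set of positions at which $\M$ does not vanish identically. The following facts can be read off from the list. The real vector space $\M$ is stable under $B\mapsto B[e]$ for each cell $e$, and the entries in a cell determine each other. Some element of $\M$ has entries of modulus one throughout $\J$. In the nonchiral classes, $\J$ contains all $(p,q)$ with $q\notin\{p,\iota p\}$.

A \emph{colouring} with $m$ colours is a map $\chi:\I_N^2\to\I_m$ which is constant on cells. We abbreviate $B[c]=B[\chi^{-1}(c)]$ and put $w_c=N^{-2}\#\chi^{-1}(c)$. In a \emph{random colouring} the cells receive independent uniform colours.

A hermitian random matrix $X=(a(p,q)/\sqrt N)$ is \emph{adapted} to a given colouring if $X[1],\dots,X[m]$ are independent, $\E a(p,q)=0$, and $\E|a(p,q)|^2\le1$. It is \emph{admissible} if, in addition, it takes values in $\M$ and $\E|a(p,q)|^2=1$ on $\J$. We put
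\[
\beta_3(X)=1\vee\max_{p,q}\E|a(p,q)|^3,\qquad
\beta_4(X)=1\vee\max_{p,q}\big(\E|a(p,q)|^4\big)^{1/2}.
\]
By the Cauchy-Schwarz inequality, $\beta_3(X)\le\beta_4(X)$.

Nothing is lost by working with colourings rather than equivalence relations. The entries in a cell $e\subset\J$ are nonconstant and determine each other, so they must lie in one class. The positions outside $\J$ carry zeros and may be reassigned freely.

\section{Random colourings}\label{colour}

In this section and the next we assume $m\le N/\log N$. Let $\mathcal B$ be the set of all complex matrices with entries of modulus at most $N^{-1/2}$. To a colouring $\chi$ we attach the numbers
\[
\theta=\sup_{\substack{A,B\in\mathcal B\\ \|U\|,\|V\|\le1}}
\Big|\sum_{\substack{e\ne f\\ \chi(e)=\chi(f)}}\tau\big(A[e]\,U\,B[f]\,V\big)\Big|,
\]
where $e,f$ run over cells, and, for $c\in\I_m$,
\[
\lambda_c=\sup_{\substack{\|M\|_1\le1\\0\le b\le N}}\ \frac{\sqrt m}{N^2}\sum_{p,q}
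\Big(1_{\{\chi(p,q)=c\}}-\frac1m\Big)\big(\sqrt N\re M(q,p)-b\big)_+ .
\]
Taking $M=0$ shows that $\lambda_c\ge0$. The number $\theta$ will control the correlations between different cells, and $\lambda_c$ will control the large eigenvalues of $X[c]$. For $K\ge2$, call $\chi$ \emph{$K$-regular} if
\[
\theta\le\frac K{\sqrt m},\qquad \sum_c\lambda_c\le Km,\qquad \max_c w_c\le\frac Km .
\]

\begin{theorem}\label{regular}
If $m\le N/\log N$, a random colouring is $K$-regular with probability at least $1-C/K$.
\end{theorem}

We use two known results. The first combines symmetrization with the contraction principle (\cite[Lemma 6.3, Theorem 4.12]{LT}). Let $D$ be a finite set, and let $\omega_x\in\I_m$ and uniform signs $\varepsilon_x$, $x\in D$, all be independent. Let $\mathcal U$ be a bounded set of real functions on $D\times\I_m$, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Then
\begin{equation}\label{contr}
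\E\sup_{u\in\mathcal U}\Big|\sum_x\big(\phi(u(x,\omega_x))-\E\phi(u(x,\omega_x))\big)\Big|
\le4\,\E\sup_{u\in\mathcal U}\Big|\sum_x\varepsilon_xu(x,\omega_x)\Big| .
\end{equation}
The second is \cite[Corollary 3.12]{BH}. Let $T$ be a real symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, symmetrically distributed, and bounded by $b$. If the variances in each row sum to at most $\sigma^2$, then
\begin{equation}\label{bvh}
\Prob(\|T\|\ge3\sigma+t)\le d\,e^{-t^2/(Cb^2)}\qquad(t\ge0).
\end{equation}

In the next three lemmata we ignore the cells. Let $\omega,\omega':\I_N^2\to\I_m$ be uniformly distributed maps, and let $\Gamma,\Gamma'$ be matrices with $N^2$ independent entries, each uniform on $\{\pm N^{-1/2}\}$. These four objects are independent. Put $\Gamma_c=\Gamma[\omega=c]$ and $\Gamma'_c=\Gamma'[\omega'=c]$.

The first lemma is an estimate of quantum expander type; see \cite{LY} for closely related bounds. The positivity argument in its proof is adapted from \cite{HT,Pi2}.

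\begin{lemma}\label{norms}
$\E\|\Gamma_c\|\le Cm^{-1/2}$ and $\E\|\sum_c\Gamma_c\otimes\Gamma'_c\|\le Cm^{-1/2}$.
\end{lemma}

\begin{proof}
Let $k=\lceil\log N\rceil$, so that $k/N\le C/m$. Apply \eqref{bvh} to the symmetric dilations of $\Gamma_c$ and $\Gamma$, and integrate. This gives
\[
\E\|\Gamma_c\|^{2k}\le(C/m)^k,\qquad \E\|\Gamma\|^{2k}\le C^k,
\]
and hence the first claim. For $\mathbf c\in\I_m^{2k}$ put
\[
t(\mathbf c)=\E\Tr(\Gamma_{c_1}\Gamma_{c_2}^*\cdots\Gamma_{c_{2k-1}}\Gamma_{c_{2k}}^*).
\]
Every monomial in the signs has expectation $0$ or $1$, so $t(\mathbf c)\ge0$. H\"older's inequality gives $t(\mathbf c)\le N(C/m)^k$. Moreover, $\sum_{\mathbf c}t(\mathbf c)=\E\Tr(\Gamma\Gamma^*)^k\le NC^k$. So $T=\sum_c\Gamma_c\otimes\Gamma'_c$ satisfies
\[
\E\|T\|^{2k}\le\E\Tr(TT^*)^k=\sum_{\mathbf c}t(\mathbf c)^2\le N^2(C/m)^k .
\]
Since $N^{1/k}\le C$, the second claim follows.
\end{proof}

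The next lemma replaces the worst choice of entries by random signs.

\begin{lemma}\label{signs}
Let $\mathcal W$ be a deterministic set of tuples $W=(W_1,\dots,W_m)$ of matrices with $\sum_c\|W_c\|_2^2\le1$. Then
\[
\E\sup_{A\in\mathcal B,\,W\in\mathcal W}\Big|\sum_c\tau(A[\omega=c]\,W_c)\Big|
\le\frac2{\sqrt m}+8\,\E\sup_{W\in\mathcal W}\Big|\sum_c\tau(\Gamma_cW_c)\Big| .
\]
\end{lemma}

\begin{proof}
For fixed $W$, the supremum over $A$ equals
\[
N^{-3/2}\sum_{p,q}|W_{\omega(p,q)}(q,p)| .
\]
Bound each modulus by the sum of the moduli of the real and imaginary parts. Each of the two resulting sums has expectation at most
\[
\frac{1}{mN^{3/2}}\sum_{c,p,q}|W_c(q,p)|
\le\frac{(mN^2)^{1/2}}{mN^{3/2}}\Big(N\sum_c\|W_c\|_2^2\Big)^{1/2}\le\frac1{\sqrt m}.
\]
Now apply \eqref{contr} with $\phi(x)=|x|$ to each of the two sums. The signed sums which appear on the right of \eqref{contr} are the real and the imaginary part of $\sum_c\tau(\Gamma_cW_c)$.
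\end{proof}

\begin{lemma}\label{decoupled}
We have
\[
\E\sup_{\substack{A,B\in\mathcal B\\ \|U\|,\|V\|\le1}}
\Big|\sum_c\tau\big(A[\omega=c]\,U\,B[\omega'=c]\,V\big)\Big|\le\frac C{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Condition on $\omega'$ and apply Lemma \ref{signs} to the tuples $W_c=UB[\omega'=c]V$. This is allowed because $\sum_c\|W_c\|_2^2\le\|B\|_2^2\le1$. It replaces $A[\omega=c]$ by $\Gamma_c$. Then condition on $(\omega,\Gamma)$ and apply the lemma again, with $\omega'$ in the place of $\omega$, to the tuples $W_c=V\Gamma_cU$. We obtain the upper bound
\[
\frac{18}{\sqrt m}+64\,\E\sup_{\|U\|,\|V\|\le1}\Big|\sum_c\tau(\Gamma_cU\Gamma'_cV)\Big| .
\]
The last supremum is at most the norm of the map $U\mapsto\sum_c\Gamma_cU\Gamma'_c$ with respect to $\|\cdot\|_2$, which is $\|\sum_c\Gamma_c\otimes(\Gamma'_c)^{\mathsf T}\|$. Transposition preserves the joint law of the $\Gamma'_c$, so Lemma \ref{norms} applies.
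\end{proof}

\begin{proof}[Proof of Theorem \ref{regular}]
Call a set of positions a \emph{sheet} if it meets each cell at most once. Every union of cells can be partitioned into four sheets, some possibly empty. On a sheet, the colours of the positions are independent and uniform.

To estimate $\theta$, we decouple by a random subset, as in \cite{BoT}. Let $\mathcal S$ be a uniformly random set of cells, independent of $\chi$. For $e\ne f$ we have $\Prob(e\in\mathcal S,f\notin\mathcal S)=1/4$. So the sum defining $\theta$ is four times the average over $\mathcal S$ of the same sum restricted to $e\in\mathcal S$, $f\notin\mathcal S$. Fix $\mathcal S$, and split the union of its cells and the complement of this union into four sheets each. The restricted sum becomes a sum of sixteen terms
\[
\sum_c\tau\big((A[D])[c]\;U\;(B[D'])[c]\;V\big),
\]
where $D$ and $D'$ are disjoint and $D\cup D'$ is a sheet. The restrictions of $\chi$ to $D$ and $D'$ have the same joint law as $\omega|_D$ and $\omega'|_{D'}$, and $A[D],B[D']\in\mathcal B$. Lemma \ref{decoupled} therefore gives $\E\theta\le Cm^{-1/2}$.

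To estimate $\lambda_c$, split $\I_N^2$ into four sheets. On each of them apply \eqref{contr} with $\phi(x)=x_+$ and
\[
u((p,q),c')=1_{\{c'=c\}}\big(\sqrt N\re M(q,p)-b\big).
\]
By Jensen's inequality, the right-hand side of \eqref{contr} does not decrease if the signed sum is extended to all of $\I_N^2$, with independent colours and signs. Since $|\tau(\Gamma_cM)|\le\|\Gamma_c\|$ and $b\le N$, we get
\[
\E\lambda_c\le16\sqrt m\,\Big(\E\|\Gamma_c\|+\frac1N\,\E\Big|\sum_{p,q}\varepsilon_{(p,q)}1_{\{\omega(p,q)=c\}}\Big|\Big)\le C .
\]
Here we used Lemma \ref{norms} and the fact that the last sum has variance $N^2/m$.

Finally, $w_c$ has mean $1/m$ and variance at most $4/(mN^2)$. Hence
\[
\Prob\Big(\max_cw_c>\frac Km\Big)\le\frac{4m^2}{N^2(K-1)^2}\le\frac CK .
\]
Markov's inequality for $\theta$ and for $\sum_c\lambda_c$ completes the proof.
\end{proof}

\section{Comparison with independent cells}\label{compare}

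From now on the colouring is deterministic. Given an adapted matrix $X$, let $Y$ be the centered Gaussian hermitian matrix for which the $Y[e]$, $e$ a cell, are independent, and $Y[e]$ has the same covariance as $X[e]$. Covariances refer to the real vector space of hermitian matrices. Then $Y$ is adapted and $\beta_3(Y)\le\sqrt3$. If $X$ is admissible, so is $Y$.

\begin{theorem}\label{comparison}
Let $m\le N/\log N$, let $X$ be adapted to a $K$-regular colouring, and let $H_0$ be a deterministic hermitian matrix. Then
\begin{align}
|\E g_{H_0+X}-\E g_{H_0+Y}|&\le CK^2\eta^{-4}\,\frac{\beta_3(X)}{\sqrt m},\label{bias}\\
\E|g_{H_0+X}-\E g_{H_0+X}|^2&\le CK\eta^{-6}\,\frac{\beta_4(X)^2}{m}.\label{var}
\end{align}
\end{theorem}

The summands $X[c]$ need not be small in norm. Even if all $a(p,q)$ are signs, they can have eigenvalues of order $\sqrt N/m$. We measure them instead by
\[
\Psi(Z)=\tau(\psi(Z)),\qquad\psi(x)=\min(x^2,|x|^3).
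\]

\begin{lemma}\label{lindeberg}
If $X$ is adapted to a $K$-regular colouring, then
\[
\sum_c\E\Psi(X[c])\le CK^2\beta_3(X)\,m^{-1/2}.
\]
\end{lemma}

\begin{proof}
Fix $c$ and a realization of $Z=X[c]$. Write $\sum'$ for summation over the positions $(p,q)$ of colour $c$, and put $\alpha_c=1+mN^{-2}\sum'|a(p,q)|$. We use the definition of $\lambda_c$, homogeneity, and the inequality $(x-b)_+\le x^2/(4b)$. They show that for every matrix $M$ and $0<b\le N\|M\|_1$,
\begin{equation}\label{tail}
N^{-2}\,{\sum}'\big(\sqrt N\re M(q,p)-b\big)_+\le\frac{\|M\|_2^2}{4bm}+\frac{\lambda_c}{\sqrt m}\|M\|_1 .
\end{equation}

Let $0<t\le1$ and $R=t\sqrt m/(1+4\lambda_c)$. Obtain $Z'$ from $Z$ by deleting the entries with $|a(p,q)|>R$. Every complex number $y$ satisfies
\[
|y|\le4b+\sum_{j=0}^3\big(\re(i^jy)-b\big)_+ .
\]
Applying \eqref{tail} to the four matrices $i^jM$, we find
\begin{align*}
|\tau(Z'M)|&\le N^{-2}\,{\sum}'\min(|a(p,q)|,R)\,|\sqrt NM(q,p)|\\
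&\le\frac{4b\alpha_c}m+\frac{R\|M\|_2^2}{bm}+\frac{4R\lambda_c}{\sqrt m}\|M\|_1 .
\end{align*}
For $M\ne0$ we may choose $b=\frac12\|M\|_2\sqrt{R/\alpha_c}$, because $\|M\|_2\le\sqrt N\|M\|_1$ and $R/\alpha_c\le\sqrt m\le N$. Hence, for all $M$,
\begin{equation}\label{dual}
|\tau(Z'M)|\le\frac{4\sqrt{R\alpha_c}}m\|M\|_2+t\|M\|_1 .
\end{equation}

Now take $M=\operatorname{sign}(Z)(|Z|-t)_+$, in the sense of functional calculus. Then $\tau(ZM)=\|M\|_2^2+t\|M\|_1$, so \eqref{dual} gives
\[
\|M\|_2\le\frac{4\sqrt{R\alpha_c}}m+\|Z-Z'\|_2 .
\]
Squaring, and using $R\le\sqrt m$, we obtain
\[
\tau\big((|Z|-t)_+^2\big)\le\frac{32\alpha_c}{m^{3/2}}+\frac2{N^2}\,{\sum}'|a(p,q)|^2\,1_{\{|a(p,q)|>R\}} .
\]
The integral $\int_0^1(|x|-t)_+^2\,dt$ equals $|x|^3/3$ for $|x|\le1$, and it equals $x^2-|x|+1/3\ge x^2/3$ for $|x|\ge1$. So integration over $t$ yields
\[
\frac13\Psi(Z)\le\frac{32\alpha_c}{m^{3/2}}+\frac{2(1+4\lambda_c)}{\sqrt m\,N^2}\,{\sum}'|a(p,q)|^3 .
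\]
Take expectations and sum over $c$. The claim follows, since $\sum_c\E\alpha_c\le2m$ and $\sum_c(1+4\lambda_c)w_c\le1+4K^2$.
\end{proof}

For hermitian $H$ and $Z$ put $Q(H,Z)=\tau(G_HZG_HZG_H)$.

\begin{lemma}\label{taylor}
For hermitian $H,Z,Z'$,
\begin{align}
|g_{H+Z}-g_H+\tau(G_HZG_H)-Q(H,Z)|&\le C\eta^{-4}\Psi(Z),\label{t1}\\
|Q(H+Z',Z)-Q(H,Z)|&\le C\eta^{-4}\big(\Psi(Z)+\Psi(Z')\big).\label{t2}
\end{align}
\end{lemma}

\begin{proof}
Write $Z=S+T$, where $S$ is the part of $Z$ belonging to eigenvalues in $[-1,1]$, and similarly $Z'=S'+T'$. Then
\[
\|S\|\le1,\qquad\|T\|_1\le\|T\|_2^2,\qquad\Psi(Z)=\|S\|_3^3+\|T\|_2^2 .
\]
Replacing $Z$ by $S$ changes $g_{H+Z}$ and $\tau(G_HZG_H)$ by at most $\eta^{-2}\|T\|_1$. It changes $Q(\,\cdot\,,Z)$ by at most $\eta^{-3}(2\|T\|_1+\|T\|_2^2)$. So we may assume that $Z=S$.

By the resolvent identity, the left-hand side of \eqref{t1} is then
\[
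|\tau((G_HS)^3G_{H+S})|\le\eta^{-4}\|S\|_3^3 .
\]
For \eqref{t2}, exchange the three resolvents one at a time, using $G_{H+Z'}-G_H=-G_{H+Z'}(S'+T')G_H$. By H\"older's inequality, each exchange costs at most $\eta^{-4}(\|S'\|_3\|S\|_3^2+\|T'\|_1)$, and $\|S'\|_3\|S\|_3^2\le\|S'\|_3^3+\|S\|_3^3$.
\end{proof}

\begin{lemma}\label{covariance}
For every deterministic hermitian $H$,
\[
\Big|\sum_c\E\big(Q(H,X[c])-Q(H,Y[c])\big)\Big|\le C\theta\eta^{-3}.
\]
\end{lemma}

\begin{proof}
Expand $X[c]$ and $Y[c]$ into cells. The terms in which the same cell occurs twice cancel, and the other terms for $Y$ vanish. What remains is
\[
\sum_{\substack{e\ne f\\ \chi(e)=\chi(f)}}\E\,\tau\big(X[e]\,G_H\,X[f]\,G_H^2\big)
=\sum_{x,y\in\I_N^2}k(x,y)\,\E\big(a(x)a(y)\big),
\]
where $k$ is the deterministic array obtained by writing out the traces. By the definition of $\theta$, we have $|\sum k(x,y)u_xv_y|\le\theta\eta^{-3}$ for all complex numbers $u_x,v_y$ of modulus at most one. Grothendieck's inequality (see \cite{Pi1}) states that such a bound persists, up to an absolute factor, when the products $u_xv_y$ are replaced by inner products of vectors from the unit ball of a Hilbert space. Apply this to the vectors $a(x)$ and $\overline{a(y)}$ in $L^2$.
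\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
Lemma \ref{covariance} needs the same matrix $H$ for all colours. We therefore replace the colours simultaneously rather than in a fixed order. Take $X$ and $Y$ independent. For $u\in[0,1]$, and independently for each $c$, let $Z_c$ be $X[c]$ with probability $u$ and $Y[c]$ otherwise. Put
\[
H=H_0+\sum_cZ_c,\qquad H^c=H-Z_c,\qquad F(u)=\E g_H .
\]
Then $F$ is a polynomial in $u$. If $X',Y'$ are copies of $X,Y$ which are independent of everything else, then
\[
F'(u)=\sum_c\E\big(g_{H^c+X'[c]}-g_{H^c+Y'[c]}\big).
\]
Expand both terms around $H^c$ by \eqref{t1}. The terms of order zero cancel, and those of order one have mean zero. In the terms of order two, replace $H^c$ by $H$, using \eqref{t2}. As $\E\Psi(Z_c)\le\E\Psi(X[c])+\E\Psi(Y[c])$, we get
\begin{multline*}
|F'(u)|\le\Big|\sum_c\E\big(Q(H,X'[c])-Q(H,Y'[c])\big)\Big|\\
+C\eta^{-4}\sum_c\E\big(\Psi(X[c])+\Psi(Y[c])\big).
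\end{multline*}
Apply Lemma \ref{covariance} conditionally on $H$, and Lemma \ref{lindeberg} to $X$ and to $Y$. Integration over $u$ gives \eqref{bias}.

For \eqref{var}, let $G$ and $G_c$ be the resolvents of $H_0+X$ and $H_0+X-X[c]$. By the Efron-Stein inequality, the variance is at most $\sum_c\E|\tau(G-G_c)|^2$. The resolvent identity and the symmetry of $\chi$ give
\[
|\tau(G-G_c)|\le\|X[c]\|_2\,\|(G_c^2)[c]\|_2+\eta^{-3}\|X[c]\|_2^2 .
\]
The second term has second moment at most $\eta^{-6}\beta_4(X)^2w_c^2$. In the first term the two factors are independent, and $\|G^2-G_c^2\|_2\le2\eta^{-3}\|X[c]\|_2$. So its second moment is at most
\[
2w_c\big(\E\|(G^2)[c]\|_2^2+4\eta^{-6}w_c\big).
\]
Now sum over $c$, using $w_c\le K/m$, $\sum_cw_c=1$ and $\sum_c\|(G^2)[c]\|_2^2\le\eta^{-4}$.
\end{proof}

\section{The ten symmetry classes and sample covariance matrices}\label{ten}

\begin{theorem}\label{upper}
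Fix one of the ten symmetry classes, and let $m\le N/\log N$ and $K\ge2$. With probability at least $1-C/K$, a random colouring with $m$ colours has the following property. For every matrix $X$ which is admissible for it, and every $z$ with $\im z>0$,
\begin{align*}
|\E g_X(z)-g_\mu(z)|&\le CK^2\eta^{-5}\,\frac{\beta_3(X)}{\sqrt m},\\
\E|g_X(z)-g_\mu(z)|&\le CK^2\eta^{-5}\,\frac{\beta_4(X)}{\sqrt m}.
\end{align*}
The expectations are over $X$ only.
\end{theorem}

By Theorems \ref{regular} and \ref{comparison}, it only remains to treat the Gaussian matrix $Y$ with independent cells.

\begin{lemma}\label{gauss}
If $X$ is admissible, then $|\E g_Y-g_\mu|\le C\eta^{-5}N^{-1/2}$.
\end{lemma}

\begin{proof}
Obtain $Y_0$ from $Y$ by deleting the entries $(p,q)$ with $q\in\{p,\iota p\}$. These form a union of cells with at most $2N$ positions, so
\[
\E|g_Y-g_{Y_0}|\le\eta^{-2}\,\E\|Y-Y_0\|_2\le\eta^{-2}\sqrt{2/N}.
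\]
Write $Y_0=\sum_j\xi_jA_j$ with independent standard Gaussian variables $\xi_j$ and hermitian matrices $A_j$. Let $\nu$ be the spectral distribution of $\sum_jA_j\otimes x_j$, where $(x_j)$ is a free semicircular family. By \cite[Theorem 2.8]{BBH},
\begin{equation}\label{free}
|\E g_{Y_0}(z)-g_\nu(z)|\le\|\E Y_0^2\|\;\|\operatorname{Cov}(Y_0)\|\;(\im z)^{-5},
\end{equation}
where $\operatorname{Cov}(Y_0)$ is the covariance matrix of the $N^2$ entries. This matrix has one diagonal block for each cell, so its norm is at most $4/N$.

Put $S(B)=\E\,Y_0BY_0$. The moments of $\nu$ are sums over noncrossing pair partitions. Each summand is obtained from the identity matrix by repeatedly applying $S$ and multiplying, and finally applying $\tau$.

The involution $\iota$ is either the identity or has no fixed point. So if $q\notin\{p,\iota p\}$, the only position in row $q$ which belongs to the cell of $(p,q)$ is $(q,p)$. It follows that $S(B)$ is diagonal whenever $B$ is, with
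\[
S(B)(p,p)=\frac1N\sum_{q\notin\{p,\iota p\},\ (p,q)\in\J}B(q,q).
\]
In particular $\|\E Y_0^2\|\le1$, and the right-hand side of \eqref{free} is at most $4\eta^{-5}/N$.

In the nonchiral classes $S(1)=(1-d/N)1$, where $d=\#\{p,\iota p\}$. So $\nu$ is the semicircle law of variance $1-d/N$, and $|g_\nu-g_\mu|\le C\eta^{-2}/N$.

In the chiral classes, let $P$ be the projection onto the first $\kappa N$ coordinates. Then $S(P)=\kappa(1-P)$, $S(1-P)=(1-\kappa)P$ and $\tau(P)=\kappa$. Hence $\nu$ depends only on $\kappa$. To identify it, apply \eqref{free} in class AIII with independent Gaussian entries and block sizes $js$ and $j(n-s)$, and let $j\to\infty$. The mean empirical distribution tends to $\mu$ by \cite[Section 5]{HS}, so $\nu=\mu$.
\end{proof}

This proves Theorem \ref{upper}. Now let $m_n\to\infty$. Fix $K\ge2$ so large that $1-C/K>0$, and for each $n$ choose a $K$-regular colouring with $\min(m_n,\lfloor N/\log N\rfloor)$ colours. The first bound in Theorem \ref{upper} tends to zero if the third moments are bounded, and the second does if the fourth moments are. Pointwise convergence of Stieltjes transforms to that of a probability measure implies weak convergence, and the same holds for convergence in probability. Since $\mu$ depends continuously on $\kappa$, the positive assertions of Theorem \ref{main} follow.

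\begin{cor}
Let $s(n)/n\to y\in(0,\infty)$ and $m_n\to\infty$. There are partitions of $\I_{s(n)}\times\I_n$ into at most $m_n$ classes with the following property. Let $W_n=(a_n(p,q)/\sqrt n)$ be $s(n)\times n$ matrices with independent classes, where the $a_n(p,q)$ are centered, of variance one, and have uniformly bounded third absolute moments. Then $\E L(W_n^*W_n)$ converges weakly to the Mar\v{c}enko-Pastur law with parameter $y$.
\end{cor}

\begin{proof}
Use the colourings just chosen for class AIII with $N=s(n)+n$. The chiral matrix with off-diagonal block $\sqrt{n/N}\,W_n$ is admissible. Its eigenvalues are the singular values of that block, taken with both signs, together with $|s(n)-n|$ zeros. So $\E L(W_n^*W_n)$ converges to a limit which depends only on $y$. It is therefore the same limit as for independent entries.
\end{proof}

\section{Lower bounds}\label{seclower}

In this section $N$, $m$ and the colouring are arbitrary. Put
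\[
\gamma=\int\frac{x^2}{1+x^2}\,\mu(dx).
\]
For the semicircle law $\gamma=(3-\sqrt5)/2$. In the chiral classes, $\gamma$ is a positive continuous function of $\kappa\in(0,1)$.

\begin{theorem}\label{lower}
Fix one of the ten symmetry classes and any colouring with $m$ colours. Let $\beta\ge2$ and $\rho=\min(1,\beta/\sqrt m)$.
\begin{itemize}
\item[(i)] There is an admissible $X$ with $\beta_3(X)\le\beta$ and $|a(p,q)|^2\le1+8m/\gamma^2$ such that
\[
|\E g_X(i)-g_\mu(i)|\ge\gamma^3\rho/256 .
\]
\item[(ii)] There is an admissible $X$ with $|a(p,q)|\le\beta$, and hence $\beta_4(X)\le\beta$, such that
\[
\E|g_X(i)-g_\mu(i)|\ge\gamma^2\rho/1280 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
In both parts we construct two admissible matrices, one of which looks like a slightly contracted copy of the other. They cannot both be close to $\mu$.

For hermitian $B$ put $h(B)=\tau(B^2(1+B^2)^{-1})\in[0,1]$. Since $h(B)-\gamma=\im(g_\mu(i)-g_B(i))$, it suffices to estimate $h-\gamma$. For $0<\delta\le1$ and $\|B\|_2^2\le\ell$, the Cauchy-Schwarz inequality gives
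\begin{equation}\label{scale}
h(B)-h(\sqrt{1-\delta}\,B)\ge\delta\,\tau\big(B^2(1+B^2)^{-2}\big)\ge\frac\delta\ell\,h(B)^2 .
\end{equation}
Fix $A\in\M$ with entries of modulus $N^{-1/2}$ on $\J$. Let $\varepsilon_c$ be uniform signs and let $\zeta_c$ be Bernoulli variables with a parameter $u$, all independent.

(i) Put $\delta=\gamma\rho/16$, $u=\gamma^2\delta/(8m)$ and $\xi_c=(1-\delta+\delta\zeta_c/u)^{1/2}$. Then $\E\xi_c^2=1$, $\xi_c^2\le1+8m/\gamma^2$, and
\[
\E\xi_c^3\le\sqrt2\,(1+\delta^{3/2}u^{-1/2})=\sqrt2+\frac{4\delta\sqrt m}\gamma\le\sqrt2+\frac\beta4\le\beta .
\]
So both $X=\sum_c\varepsilon_cA[c]$ and $X'=\sum_c\xi_c\varepsilon_cA[c]$ are admissible and satisfy the stated bounds on the entries.

If $\E h(X)<\gamma/2$, then $X$ has the required error. Otherwise, \eqref{scale} with $\ell=1$ and Jensen's inequality give
\[
\E h(X)-\E h(\sqrt{1-\delta}\,X)\ge\delta\gamma^2/4 .
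\]
Outside an event of probability at most $mu=\delta\gamma^2/8$ we have $X'=\sqrt{1-\delta}\,X$. Hence $\E h(X)-\E h(X')\ge\delta\gamma^2/8$. So one of these two expectations differs from $\gamma$ by at least $\delta\gamma^2/16=\gamma^3\rho/256$.

(ii) We use Le Cam's two-point method. Put
\[
u=\max\Big(\frac1{\beta^2},\frac1{4m}\Big),\qquad\delta=\frac1{10\sqrt{mu}},\qquad u'=\frac u{1-\delta}.
\]
Then $u\le1/4$ and $\rho/10\le\delta\le1/5$. Let $\Prob$ and $\Prob'$ be the laws of $(\varepsilon_c,\zeta_c)_c$ with Bernoulli parameters $u$ and $u'$, and put
\[
X=u^{-1/2}\sum_c\zeta_c\varepsilon_cA[c].
\]
Then $X$ is admissible under $\Prob$, and $\sqrt{1-\delta}\,X$ is admissible under $\Prob'$. In both cases $|a(p,q)|\le\beta$. The chi-square divergence of $\Prob'$ from $\Prob$ is
\[
\Big(1+\frac{(u'-u)^2}{u(1-u)}\Big)^m-1\le e^{3mu\delta^2}-1<\frac1{16},
\]
so their total variation distance is at most $1/8$.

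Put $r=\delta\gamma^2/32$, and suppose that both $\E|h(X)-\gamma|$ and $\E'|h(\sqrt{1-\delta}\,X)-\gamma|$ are at most $r/4$. Consider the three events
\[
|h(X)-\gamma|>r,\qquad|h(\sqrt{1-\delta}\,X)-\gamma|>r,\qquad\|X\|_2^2>4 .
\]
By Markov's inequality, their probabilities under $\Prob$ are at most $1/4$, $1/4+1/8$ and $1/4$. So some outcome lies in none of them. For this outcome, \eqref{scale} gives
\[
2r\ge\delta(\gamma-r)^2/4>\delta\gamma^2/16=2r,
\]
a contradiction. Hence one of the two expectations exceeds $r/4\ge\gamma^2\rho/1280$.
\end{proof}

Suppose now that $m_n$ does not tend to infinity, so that $m_n\le m$ along a subsequence. For any choice of colourings, part (i) with $\beta=2$ provides admissible matrices along this subsequence whose variables $a_n(p,q)$ are uniformly bounded and whose error at $z=i$ stays away from zero. For the remaining $n$ take $X_n=\sum_c\varepsilon_cA[c]$. Then \eqref{mom} holds, but $\E L(X_n)$ does not converge to the limit law. This completes the proof of Theorem \ref{main}.

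The same matrices show that weak convergence in Theorem \ref{main} cannot be strengthened to the convergence of moments proved in \cite{SSB,HS}. In class AI, let all entries of $A$ be $n^{-1/2}$. The Rayleigh quotient of $X=\sum_c\varepsilon_cA[c]$ at the constant vector is $\sqrt n\sum_c\varepsilon_cw_c$, and its second moment is at least $n/m$. Therefore, for every colouring,
\[
\E\,\tau(X^{2k})\ge\frac1n\Big(\frac nm\Big)^k .
\]
So bounded moments of all orders require $m\ge n^{1-o(1)}$.

Two questions remain open. First, our colourings are random, and we have no explicit universal sequence with slowly growing $m_n$. Second, part (i) of Theorem \ref{lower} uses rare entries of order $\sqrt m$. For entries bounded by a fixed constant $\beta\ge2$, part (ii) shows that $m^{-1/2}$ is the optimal rate for $\E|g_X(i)-g_\mu(i)|$, but we have not determined the optimal rate for $|\E g_X(i)-g_\mu(i)|$.

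\end{document}
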